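# Delay-tolerant Bregman Proximal Algorithms without a Shared Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed learning problem, each local loss comes with its own natural Bregman kernel. Synchronous and incremental methods can use these kernels as they are. In contrast, the delay-tolerant method of Chraibi, Iutzeler, Malick and Rogozin requires one kernel for all workers, as well as convex local losses. We show that neither requirement can be relaxed, however slightly: for every stepsize, the method can cycle on a strictly convex problem with two alternating workers. We then remove both requirements by also penalizing the divergence to the points that the workers are still processing. The new algorithm decreases a majorant of the objective at every exchange. Its interior cluster points are stationary under arbitrary delays, with a constant stepsize that depends neither on the delays nor on the number $M$ of workers. For arbitrary quadratic kernels, it attains the synchronous rates up to a factor $O(\log M)$.

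## 1 Introduction

### 1.1 Context: local data and local geometries

When a data set is split between machines, the local losses differ in their curvature. In Kullback–Leibler regression, this curvature is described by an entropy weighted by the column sums of the local sensing matrix. In a generalized linear model, it is described by the local Gram matrix. Relative smoothness [2, 9] turns such descriptions into algorithms, by comparing a loss to a convex function called its *kernel*. A synchronous method can simply work with the average of the local kernels.

The situation is less clear when machines answer with delays. Chraibi, Iutzeler, Malick and Rogozin [5], building on [12], propose an asynchronous Bregman method that converges with the synchronous stepsize, whatever the delays. It uses a single kernel, which must dominate every local loss and can be $M$ times larger than the average kernel. This raises the question studied here: *does delay tolerance require the workers to share their geometry?*

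### 1.2 Worker-specific kernels in centralized set-up

A central machine and $M$ workers solve
$$\min_x\; F(x):=\frac1M\sum_{i=1}^M f_i(x)+g(x). \tag{$\mathcal P$}$$
The function $g$ is convex. The loss $f_i$ is held by worker $i$, and its curvature lies between $-\rho$ and $L$ times that of a local kernel $h_i$. The case $\rho=0$ corresponds to convex losses. Our answer has two parts.

For the iteration of [5], the geometry must be shared exactly. For every stepsize, two weighted entropies with arbitrarily close weights can produce a cycle on a constrained Kullback–Leibler regression (Theorem 4). The same happens with a shared entropy and arbitrarily slight nonconvexity in the local losses.

For a modified iteration, no sharing is needed. We add a proximal term centered at each point that is still being processed. Every interior cluster point is then stationary, for arbitrary kernels and unbounded delays, with any effective stepsize below $1/(2(L+\rho))$ (Theorem 1). We also prove rates for a shared kernel (Theorem 2) and for arbitrary local quadratic kernels (Theorem 3). The latter depend neither on the dimension nor on how much the kernels differ.

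The closest earlier work, besides [5], is the Bregman Finito/MISO method of Latafat, Themelis, Ahookhosh and Patrinos [8], which extends [10]. It allows local kernels and nonconvex losses, under randomized or essentially cyclic sampling. However, each new gradient must be evaluated at the current iterate, which excludes concurrent workers. The method of [12] allows a different scalar stepsize for each worker, that is, proportional kernels. The asynchronous method of [15] uses local quasi-Newton metrics, with a local convergence theory.

For nonconvex problems in Euclidean geometry, asynchronous methods typically use a bound on the delays [7], vanishing stepsizes [16], buffers that keep the delays bounded [11], or stepsizes of order $1/(ML)$ [17]. We know of no earlier guarantee that combines local kernels, unbounded delays and a stepsize independent of the system, even for convex losses.

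Section 2 fixes the notation. Section 3 derives the algorithm, and Section 4 analyzes it. Section 5 constructs the cycles of the original iteration.

## 2 Notation and recalls on asynchrony and Bregman geometry

### 2.1 Delivered points, pending points and rounds

At iteration $k\ge1$, one worker $i_k$ exchanges with the central machine. It delivers a gradient and receives the new iterate $x^k$. Each worker $i$ is thus associated with two points. The *delivered* point $y_i^k$ is where its last gradient was computed, and the *pending* point $z_i^k$ is the one it is now processing. Initially $y_i^0=z_i^0=x^0$. For $i=i_k$ we set
$$y_i^k=z_i^{k-1},\qquad z_i^k=x^k,$$
and the points of the other workers are unchanged. In the notation of [5], $y_i^k=x^{k-D_i^k}$ and $z_i^k=x^{k-d_i^k}$.

Let $k_0=0$, and let $k_{m+1}$ be the first $k$ such that every worker has exchanged in $(k_m,k]$. We call $[k_m,k_{m+1})$ the $m$-th *round*. It starts no later than the $m$-th epoch of [5, 12].

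### 2.2 Smoothness relative to local kernels

For a differentiable function $\varphi$, let $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. Given kernels $h_1,\dots,h_M$, we write
$$D_i=D_{h_i},\qquad H=\frac1M\sum_{i=1}^M h_i .$$
If $Lh_i-f_i$ and $\rho h_i+f_i$ are convex, then
$$-\rho D_i\le D_{f_i}\le L D_i. \tag{1}$$
With local kernels, the iteration of [5] reads
$$x^k=\operatorname*{argmin}_x\Big\{g(x)+\frac1M\sum_{i=1}^M\Big(\langle\nabla f_i(y_i^k),x\rangle+\frac1\gamma D_i(x,y_i^k)\Big)\Big\}. \tag{2}$$
Theorem 1 of [5] proves its convergence for $\gamma<1/L$ when the $h_i$ are equal, the $f_i$ are convex and the minimizer is unique, under regularity conditions that the entropy satisfies.

**Example 1 (Local kernels).** Let $\omega(s)=s\log s-s$ and $f_i(x)=\mathrm{KL}(A_ix,b_i)$, with $A_i$ nonnegative. Take $h_i(x)=\sum_j w_{ij}\,\omega(x_j)$, where $w_{ij}>0$ is at least the $j$-th column sum of $A_i$. Each nonzero row $a$ satisfies $\langle a,d\rangle^2/\langle a,x\rangle\le\sum_j a_jd_j^2/x_j$, so (1) holds with $L=1$ and $\rho=0$. A weighted entropy dominating every $h_i$ needs the weights $\max_i w_{ij}$. These are about $M$ times the weights of $H$ when each coordinate is mostly seen by one worker.

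Similarly, if $f_i(x)=\sum_r\ell_{ir}((A_ix)_r)$ with $|\ell_{ir}''|\le1$, then (1) holds with $L=\rho=1$ for any quadratic kernel whose Hessian dominates $A_i^\top A_i$. ◀

## 3 Asynchronous Bregman proximal gradient with pending points

### 3.1 Assumptions

The following assumptions are in force throughout Sections 3 and 4.

**Assumption 1 (On the kernels).** Each $h_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous, convex and of Legendre type, with $h_i(x)/|x|\to\infty$ as $|x|\to\infty$. Their domains have the same interior $U$.

**Assumption 2 (On the problem).**

- i. Each $f_i$ is differentiable on $U$, and $Lh_i-f_i$ and $\rho h_i+f_i$ are convex on $U$, where $L>0$ and $\rho\ge0$.
- ii. The function $g$ is proper, lower semi-continuous and convex, and $x^0\in U\cap\operatorname{dom}g$.
- iii. The value $F^\star:=\inf_U F$ is finite. We set $\Delta_0=F(x^0)-F^\star$.

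**Assumption 3 (Worker participation).** Every worker exchanges infinitely often.

For $x\in U$, we write $\partial F(x)=\frac1M\sum_i\nabla f_i(x)+\partial g(x)$. We call $x$ *stationary* if $0\in\partial F(x)$.

### 3.2 From delivered points to pending points

For $\gamma=1/L$, iteration (2) replaces each $f_i$ by the majorant
$$f_i(y_i)+\langle\nabla f_i(y_i),\cdot-y_i\rangle+LD_i(\cdot,y_i).$$
An incremental method refreshes this majorant at the current minimizer, which can only lower the minimal value [8, 10]. An asynchronous worker refreshes it at an outdated point $z_i$, and the minimal value may go up.

The central machine does not know the incoming majorant, but it does know $z_i$. By (1), the incoming majorant is at most $f_i+(L+\rho)D_i(\cdot,z_i)$. We therefore include a term $\beta D_i(\cdot,z_i)$, with $\beta>L+\rho$, for as long as $z_i$ is pending. Adding this term leaves the minimal value unchanged, since $z_i$ is the minimizer at the moment it is sent. Removing it when the answer arrives compensates for the change of majorant.

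For nonconvex losses, we also use the classical device of a proximal center, which we move once per round:
$$c^k=x^0\ \text{ in round }0,\qquad c^k=x^{k_m-1}\ \text{ in round }m\ge1 .$$
With parameters $\beta>L+\rho$ and $\sigma\ge0$, the iteration is
$$x^k=\operatorname*{argmin}_x\Big\{g(x)+\frac1M\sum_{j=1}^M\Big(\langle\nabla f_j(y_j^k),x\rangle+LD_j(x,y_j^k)\Big)+\frac\beta M\sum_{j\ne i_k}D_j(x,z_j^{k-1})+\sigma D_H(x,c^k)\Big\}. \tag{3}$$
We set $\Lambda=L+\beta+\sigma$, so that $1/\Lambda$ plays the role of $\gamma$. The choice $\sigma=\rho$ allows any value $1/\Lambda<1/(2(L+\rho))$. For convex losses one can take $\sigma=0$, and rounds need not be tracked.

### 3.3 Algorithm & practical implementation

As in [5], each message contains one vector, and every answer triggers an update.

**Algorithm 1.** Initialize $x=c=x^0$, $u_i=\nabla f_i(x^0)-(L+\beta)\nabla h_i(x^0)$ and $\bar u=\frac1M\sum_iu_i$. Each worker starts with $z=x^0$.

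*Central machine, on receiving an adjustment $\Delta$ from worker $i$:*

1. Set $\bar u\leftarrow\bar u+\Delta/M$. If this exchange starts a new round, set $c\leftarrow x$.
2. Set $x\leftarrow\operatorname{argmin}\big\{g+\Lambda H-\frac\beta Mh_i+\langle\bar u-\sigma\nabla H(c),\cdot\rangle\big\}$.
3. Send $x$ to worker $i$, and set $\bar u\leftarrow\bar u-\frac\beta M\nabla h_i(x)$.

*Worker $i$, repeatedly:*

1. Compute $u^+=\nabla f_i(z)-L\nabla h_i(z)$ and send $\Delta=u^+-u_i$.
2. Receive a new point $z$, and set $u_i\leftarrow u^+-\beta\nabla h_i(z)$.

For the weighted entropies of Example 1 and an $\ell_1$ regularizer, the minimization has a coordinate-wise closed form.

## 4 Analysis of the algorithm

We first check that the iterates exist and decrease a majorant of $F$. We then turn to convergence and to rates.

### 4.1 The algorithm is well-defined and monotone

**Lemma 1 (Well-posedness).** *Problem (3) has a unique solution, which lies in $U\cap\operatorname{dom}g$.*

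*Proof.* By induction, all the centers lie in $U$. The objective is the sum of $g$, an affine function and a positive combination of the $h_j$. It is lower semi-continuous, and it is coercive because $g$ has an affine minorant. So it has a minimizer. Since $U$ meets $\operatorname{dom}g$, the subdifferential of the sum is the sum of the subdifferentials [14, Thm. 23.8]. A Legendre function has no subgradient outside the interior of its domain [14, Thm. 26.1], so every minimizer lies in $U$. Strict convexity on $U$ gives uniqueness. ∎

On $U$, define the *excess* of worker $i$, the *surrogate*, and its value:
$$e_i^k=LD_i(\cdot,y_i^k)-D_{f_i}(\cdot,y_i^k)+\beta D_i(\cdot,z_i^k),$$
$$S_k=F+\frac1M\sum_{i=1}^Me_i^k+\sigma D_H(\cdot,c^k),\qquad \Phi_k=S_k(x^k).$$
By Assumption 2,
$$e_i^k\ge\beta D_i(\cdot,z_i^k)\ge0,\qquad (L+\beta+\rho)h_i-e_i^k\ \text{ is convex.} \tag{4}$$
In particular $F(x^k)\le\Phi_k$, and $\Phi_0=F(x^0)$.

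Up to a constant, the objective of (3) is $S_k-\frac\beta MD_{i_k}(\cdot,x^k)$. Hence, for $k\ge1$, the point $x^k$ also minimizes $S_k$, and
$$-\frac1M\sum_{i=1}^M\nabla e_i^k(x^k)-\sigma\big(\nabla H(x^k)-\nabla H(c^k)\big)\in\partial F(x^k). \tag{5}$$
The function $S_k-\Lambda H$ is $g$ plus an affine function. Its subgradient inequality at $x^k$ is the three-point inequality of [4]:
$$S_k(u)\ge\Phi_k+\Lambda D_H(u,x^k)\qquad\text{for all }u\in U. \tag{6}$$

**Lemma 2 (Descent).** *Let $\lambda=1-(L+\rho)/\beta>0$. For $k\ge1$ and $i=i_k$,*
$$e_i^k\le(1-\lambda)\,e_i^{k-1}+\beta D_i(\cdot,x^k), \tag{7}$$
$$\Phi_k+(L+\sigma)D_H(x^{k-1},x^k)+\frac\lambda M\,e_i^{k-1}(x^{k-1})\le\Phi_{k-1}. \tag{8}$$

*Proof.* Since $y_i^k=z_i^{k-1}$, (1) and (4) give
$$e_i^k-\beta D_i(\cdot,x^k)\le(L+\rho)D_i(\cdot,z_i^{k-1})\le(1-\lambda)e_i^{k-1},$$
which is (7). The other excesses do not change, and $c^k\in\{c^{k-1},x^{k-1}\}$. Therefore
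$$S_k(x^{k-1})\le\Phi_{k-1}-\frac\lambda Me_i^{k-1}(x^{k-1})+\frac\beta MD_i(x^{k-1},x^k).$$
Combine this with (6) at $u=x^{k-1}$, and use $D_i/M\le D_H$. ∎

### 4.2 Convergence result

Lemma 2 controls the excess of a worker only at the moments when it exchanges. With unbounded delays, many small steps could carry the iterates far away between two such moments. To exclude this, we remove from the surrogate the excesses of the workers that have been active.

For $s\le t$, let $I(s,t)$ be the set of workers that exchange in $(s,t]$. When $s$ and $t$ are fixed, we write, for $k\in\{s,t\}$,
$$E_k=\frac1M\sum_{i\in I(s,t)}e_i^k(x^k),\qquad v_k=\frac1M\sum_{i\in I(s,t)}\nabla e_i^k(x^k).$$

**Lemma 3 (Motion within a round).** *Let $\sigma\ge\rho$, and let $1\le s\le t$ belong to the same round. Then some worker $j$ is not in $I(s,t)$, and*
$$E_t+(\sigma-\rho)D_H(x^t,x^s)+\frac\beta MD_j(x^t,x^s)\le E_s+\langle v_s,x^t-x^s\rangle, \tag{9}$$
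$$(\sigma-\rho)\big(D_H(x^t,x^s)+D_H(x^s,x^t)\big)\le\langle v_s-v_t,x^t-x^s\rangle. \tag{10}$$

*Proof.* The existence of $j$ follows from the definition of rounds. Let $I=I(s,t)$. The center and the excesses outside $I$ are the same at times $s$ and $t$, so
$$G:=S_s-\frac1M\sum_{i\in I}e_i^s=S_t-\frac1M\sum_{i\in I}e_i^t .$$
Up to an affine function, $G$ equals $g+\frac1M\sum_{i\in I}f_i+\frac{L+\beta}M\sum_{i\notin I}h_i+\sigma H$. Thus $G-(\sigma-\rho)H-\frac\beta Mh_j$ is convex on $U$.

For $k\in\{s,t\}$, we have $G(x^k)=\Phi_k-E_k$ and $-v_k\in\partial G(x^k)$. The subgradient inequality at $x^s$, together with $\Phi_t\le\Phi_s$, gives (9). Adding the subgradient inequalities at $x^s$ and $x^t$ gives (10). ∎

Near an interior point, the next two facts replace the triangle inequality.

**Lemma 4 (Local estimates).** *Let $h$ be differentiable and strictly convex on $U$, and let $a_\nu\to\bar x\in U$.*

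*(a) Let $b_\nu\in U$. If $D_h(a_\nu,b_\nu)\to0$, or if $D_h(b_\nu,a_\nu)\le\varepsilon_\nu(1+|b_\nu-a_\nu|)$ with $\varepsilon_\nu\to0$, then $b_\nu\to\bar x$.*

*(b) Let $e_\nu\ge0$ be differentiable on $U$, with $Ch-e_\nu$ convex for a fixed $C>0$. If $e_\nu(a_\nu)\to0$, then $e_\nu(b_\nu)\to0$ and $\nabla e_\nu(b_\nu)\to0$ whenever $b_\nu\to\bar x$.*

*Proof.* (a) Otherwise $|b_\nu-a_\nu|\ge r$ along a subsequence, for some $r>0$ with $B(\bar x,2r)\subset U$. Let $b'_\nu$ be the point of the segment $[a_\nu,b_\nu]$ at distance $r$ from $a_\nu$. We may assume that $b'_\nu\to b'\ne\bar x$. By monotonicity of $\nabla h$,
$$D_h(a_\nu,b_\nu)-D_h(a_\nu,b'_\nu)=D_h(b'_\nu,b_\nu)+\langle\nabla h(b_\nu)-\nabla h(b'_\nu),b'_\nu-a_\nu\rangle\ge0 .$$
By convexity, $D_h(b'_\nu,a_\nu)\le rD_h(b_\nu,a_\nu)/|b_\nu-a_\nu|$. Since $\nabla h$ is continuous, we obtain $D_h(\bar x,b')=0$ in the first case and $D_h(b',\bar x)=0$ in the second. Both contradict strict convexity.

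(b) For $x\in U$,
$$0\le e_\nu(x)\le e_\nu(a_\nu)+\langle\nabla e_\nu(a_\nu),x-a_\nu\rangle+CD_h(x,a_\nu).$$
Taking $x=a_\nu+rd$ with $|d|=1$ gives
$$\limsup_\nu|\nabla e_\nu(a_\nu)|\le \frac Cr\max_{|d|=1}D_h(\bar x+rd,\bar x),$$
and the right-hand side vanishes as $r\to0$. So $\nabla e_\nu(a_\nu)\to0$. Taking $x=b_\nu$ now gives $e_\nu(b_\nu)\to0$. The first step, applied at $b_\nu$, gives $\nabla e_\nu(b_\nu)\to0$. ∎

We can now state the convergence result. Its proof is an induction on the number of active workers, an idea that comes from the study of unrestricted products of projections [1].

**Theorem 1 (Convergence).** *Let $\beta>L+\rho$. Suppose that $\sigma\ge\rho$, or that the rounds have bounded length. Then $(\Phi_k)$ is nonincreasing, $F(x^k)\le\Phi_k\le F(x^0)$, and every cluster point of $(x^k)$ in $U$ is stationary.*

*If moreover $\{x\in U:F(x)\le F(x^0)\}$ lies in a compact subset of $U$, then the distance from $x^k$ to the set of stationary points tends to zero.*

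*Proof.* The inequalities follow from (4) and (8). Since $\Phi_k\ge F^\star$, (8) also gives
$$D_H(x^{k-1},x^k)\to0,\qquad e_{i_k}^{k-1}(x^{k-1})\to0. \tag{11}$$
Let $s_\nu\to\infty$ be such that $x^{s_\nu}\to\bar x\in U$. Let $l_{i,\nu}$ be the time of the first exchange of worker $i$ after $s_\nu$. We have $e_i^{s_\nu}=e_i^{l_{i,\nu}-1}$. Hence (4), (11) and Lemma 4(b) yield
$$x^{l_{i,\nu}-1}\to\bar x\quad\Longrightarrow\quad e_i^{s_\nu}(x^{s_\nu})\to0\ \text{ and }\ \nabla e_i^{s_\nu}(x^{s_\nu})\to0. \tag{12}$$

We claim that $x^{t_\nu}\to\bar x$ whenever $t_\nu\ge s_\nu$ lies in the round of $s_\nu$. If the rounds have bounded length, this follows from (11) and a bounded number of applications of Lemma 4(a).

Suppose now that $\sigma\ge\rho$. It suffices to treat subsequences along which $I=I(s_\nu,t_\nu)$ is constant, and we argue by induction on $|I|$. If $I$ is empty, then $t_\nu=s_\nu$. Otherwise, let $i\in I$. The set $I(s_\nu,l_{i,\nu}-1)$ is contained in $I\setminus\{i\}$, so $x^{l_{i,\nu}-1}\to\bar x$ by induction. As this holds for every $i\in I$, (12) gives $E_{s_\nu}\to0$ and $v_{s_\nu}\to0$. For a worker $j\notin I$, inequality (9) then shows that
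$$D_j(x^{t_\nu},x^{s_\nu})\le\varepsilon_\nu\big(1+|x^{t_\nu}-x^{s_\nu}|\big),\qquad\varepsilon_\nu\to0 .$$
Lemma 4(a) proves the claim.

Let $T_\nu$ be the start of the round following that of $s_\nu$. The claim gives $c^{T_\nu}=x^{T_\nu-1}\to\bar x$. By (11) and Lemma 4(a), $x^{T_\nu}\to\bar x$ as well. We may therefore replace $s_\nu$ by $T_\nu$.

After this replacement, $l_{i,\nu}-1$ lies in the round of $s_\nu$ for *every* worker $i$. By the claim and (12), the left-hand side of (5) tends to zero along $k=s_\nu$. The gradients $\nabla f_i$ are continuous on $U$ and $\partial g$ has a closed graph, so $0\in\partial F(\bar x)$. The last assertion follows by compactness. ∎

### 4.3 Convergence rates

We begin with a shared kernel. The first bound below is the asynchronous counterpart of the standard nonconvex guarantee of [3].

**Theorem 2 (Shared kernel).** *Let $h_i=h$ for all $i$, and let $\beta>L+\rho$.*

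*(a) If $\sigma>\rho$, then*
$$\sum_{m\ge1}\ \max_{k_m\le k<k_{m+1}}D_h(x^{k_m-1},x^k)\le\frac{\Delta_0}{\sigma-\rho}.$$

*(b) If $\rho=\sigma=0$, then for all $u\in U\cap\operatorname{dom}g$, $m\ge2$ and $k\ge k_m$,*
$$F(x^k)-F(u)\le\frac{(L+\beta)D_h(u,x^0)}{\lfloor m/2\rfloor}.$$

*Proof.* (a) Let $s=k_m-1$ and $u=x^s$. Let $V$ be the $m$-th maximum, attained at $k$. Every worker satisfies
$$e_i^k(u)\le e_i^s(u)+(L+\rho+\beta)V .$$
This is clear if it has not exchanged in $(s,k]$, and it follows from (7) if it has exchanged once. If it has exchanged at least twice, then $y_i^k$ and $z_i^k$ are iterates of round $m$, and the bound follows from (1). Since $c^k=u$, (6) gives
$$\Phi_k+\Lambda V\le S_k(u)\le\Phi_s+(L+\rho+\beta)V .$$
Hence $(\sigma-\rho)V\le\Phi_{k_m-1}-\Phi_{k_{m+1}-1}$, and it remains to sum over $m$.

(b) We may assume that $\varepsilon:=\Phi_k-F(u)>0$. Let $W_l$ be the largest of the numbers $D_h(u,y_i^l)$ and $D_h(u,z_i^l)$. For $1\le l\le k$, we have $\Phi_l\ge\Phi_k$, so (6) and $D_{f_i}\ge0$ give
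$$\varepsilon+\Lambda D_h(u,x^l)\le\Big(\Lambda-\frac\beta M\Big)W_{l-1}+\frac\beta MD_h(u,x^l).$$
Thus $D_h(u,x^l)\le W_{l-1}-\varepsilon/\Lambda$, and $W_l\le W_{l-1}$. All delivered and pending points are renewed within two rounds. Therefore $0\le W_{k_m}\le D_h(u,x^0)-\lfloor m/2\rfloor\varepsilon/\Lambda$. ∎

We now consider local preconditioners. Let $h_i=\frac12\|\cdot\|_i^2$, where $\|x\|_i^2=\langle x,Q_ix\rangle$ and the $Q_i$ are arbitrary positive definite matrices. Let $\|x\|^2=\frac1M\sum_i\|x\|_i^2$, with dual norm $\|\cdot\|_*$, and define
$$\mathcal G(x)=\inf\{\|\xi\|_*:\xi\in\partial F(x)\}.$$
In this norm, the synchronous proximal-gradient method satisfies $\sum_k\mathcal G(x^k)^2=O(L\Delta_0)$ when $\rho\le L$. We lose only a logarithm. It arises from the dyadic argument of Rademacher and Menshov, and similar logarithms occur for Gauss–Seidel methods [13].

**Theorem 3 (Local quadratic kernels).** *Let $M\ge2$, $q=\lceil\log_2M\rceil$ and $\rho\le L$. Take $\beta=4L$ and $\sigma=33qL$. Then*
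$$\sum_{m\ge1}\mathcal G(x^{k_m})^2\le400\,qL\,\Delta_0 .$$
*If moreover $\mathcal G^2\ge2\mu(F-F^\star)$ on $\operatorname{dom}g$ for some $\mu>0$, then for all $k\ge k_m$,*
$$F(x^k)-F^\star\le\Big(1-\frac1{11+120\,qL/\mu}\Big)^{\lfloor m/2\rfloor}\Delta_0 .$$

*Proof.* By scaling, we assume that $L=1$. Then $\lambda\ge1/2$ and $\sigma-\rho\ge32q$.

By (4), each excess $e=e_i^k$ satisfies $0\le e(x+rd)\le e(x)+r\langle\nabla e(x),d\rangle+3r^2\|d\|_i^2$ for all real $r$. Consequently,
$$|\langle\nabla e(x),d\rangle|\le\sqrt{12e(x)}\,\|d\|_i,\qquad\sqrt{e(x+d)}\le\sqrt{e(x)}+\sqrt3\,\|d\|_i. \tag{13}$$
By the Cauchy–Schwarz inequality, $\|v_k\|_*^2\le12E_k$.

Fix a round $m\ge1$. Let $K$ be the smallest constant such that
$$\|x^t-x^s\|\le K\sqrt{\Phi_s-\Phi_t}\qquad\text{for all }s\le t\text{ in this round.}$$
It is finite, by (8) and because the round is finite. We bound the motion by the excess and the excess by $K$, which will give $K\le1/q$.

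For $s\le t$ in the round, (9) gives $E_t\le E_s+\|v_s\|_*^2/(2(\sigma-\rho))\le2E_s$. Then (10) gives
$$32q\,\|x^t-x^s\|\le\|v_s\|_*+\|v_t\|_*\le9\sqrt{E_s}. \tag{14}$$

Next, let $k_m\le s<t\le k_{m+1}$ and $\delta=\Phi_s-\Phi_t$. List the workers of $I(s,t)$ as $j_0,\dots,j_{a-1}$, in the order of their first exchanges $l_0<\dots<l_{a-1}$ after $s$. Set $w_r=x^{l_r-1}$. These points are iterates of round $m$, and $w_0=x^s$. By (8), $\frac1M\sum_re_{j_r}^s(w_r)\le2\delta$. Minkowski's inequality and (13) yield
$$\sqrt{E_s}\le\sqrt{2\delta}+\sqrt3\,\Big(\frac1M\sum_r\|w_r-w_0\|_{j_r}^2\Big)^{1/2}.$$

Let $\pi_p(r)=2^p\lfloor r/2^p\rfloor$. Since $r<2^q$,
$$w_r-w_0=\sum_{p=0}^{q-1}\big(w_{\pi_p(r)}-w_{\pi_{p+1}(r)}\big).$$
For a fixed $p$, each nonzero term is one of the increments $d_b=w_{2^{p+1}b+2^p}-w_{2^{p+1}b}$. These cover disjoint time intervals within $[s,t]$, so $\sum_b\|d_b\|^2\le K^2\delta$. As the workers $j_r$ are distinct,
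$$\frac1M\sum_r\|w_{\pi_p(r)}-w_{\pi_{p+1}(r)}\|_{j_r}^2\le\sum_b\frac1M\sum_{i=1}^M\|d_b\|_i^2\le K^2\delta .$$
A second use of Minkowski's inequality, over $p$, gives
$$\sqrt{E_s}\le\big(\sqrt2+\sqrt3\,qK\big)\sqrt\delta. \tag{15}$$
By (14), (15) and the minimality of $K$, we have $32qK\le13+16qK$. Thus $qK\le1$, and (15) becomes $E_s\le10\delta$.

Now take $s=k_m$ and $t=k_{m+1}$, so that $I(s,t)$ contains all the workers. Let $\delta'=\Phi_{s-1}-\Phi_s$. We have $c^s=x^{s-1}$, and $\frac\sigma2\|x^s-x^{s-1}\|^2\le\delta'$ by (8). Hence (5) gives
$$\mathcal G(x^s)^2\le24E_s+2\sigma^2\|x^s-x^{s-1}\|^2\le240\,\delta+132\,q\,\delta'.$$
Summing over $m$ proves the first bound.

Finally, $\Phi_s-F(x^s)=E_s+\frac\sigma2\|x^s-x^{s-1}\|^2\le10(\delta+\delta')$. Under the additional hypothesis, with $C=10+120q/\mu$, we obtain
$$\Phi_{k_{m+1}}-F^\star\le\Phi_s-F^\star\le C(\delta+\delta')\le C\big(\Phi_{k_{m-1}}-\Phi_{k_{m+1}}\big).$$
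So $\Phi_{k_m}-F^\star$ contracts by a factor $C/(C+1)$ every two rounds. ∎

## 5 Cycles of the original iteration

We now show that iteration (2) cannot be repaired by a smaller stepsize. Two workers alternate, with $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. For $k\ge3$, the iterate $x^k$ is then computed from $x^{k-2}$ and $x^{k-3}$.

**Theorem 4 (Cycles at every stepsize).** *Let $\gamma>0$ and $\eta>0$. In each of the two settings below, there is an instance of $(\mathcal P)$ with $M=2$, where $g$ is the indicator of a polytope in the open positive orthant and $F$ is strictly convex, and there is a feasible $x^0$, such that iteration (2) enters a cycle containing no minimizer.*

*(a) The kernels are weighted entropies with weights in $[1-\eta,1+\eta]$. The $f_i$ are Kullback–Leibler losses, and Assumption 2 holds with $L=\eta$ and $\rho=0$.*

*(b) Both kernels are the entropy $\sum_j\omega(x_j)$, and Assumption 2 holds with $L=\rho=\eta$.*

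The instance and its dimension depend on $\gamma$ and $\eta$. Thus no rule $\gamma=c/L$ is safe for (2), however small $c$ is. By Theorem 1, Algorithm 1 converges to the minimizer on all these instances.

### 5.1 Set-up

We use points whose coordinates have very different magnitudes. Between such points, the entropy divergences can be prescribed almost freely. This is akin to the nearly nonsmooth worst cases of [6].

Choose $0<\varepsilon\le\min\{1/5,\eta,\gamma\eta/2\}$, and set
$$\mu=\frac\varepsilon{2\gamma},\qquad\theta=\frac{(1-\varepsilon/2)(1+\varepsilon)}2\in\Big(\frac12,\frac35\Big).$$
Choose $\kappa>1$ with $\kappa^3<2\theta$. Then choose an even $N\ge10$ so large that $A:=\kappa^{N-4}/2$ satisfies $\theta A(1-1/\kappa)>2$. Define a sequence indexed by $\mathbb Z_N$:
$$\tau_0=0,\quad\tau_1=2,\quad\tau_t=\kappa^t\ \ (2\le t\le N-4),\quad\tau_{N-3}=\tau_{N-2}=0,\quad\tau_{N-1}=A .$$
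All its terms are at most $2A$.

Let $J=\mathbb Z_N\cup\{o,o'\}$. The labels $o$ and $o'$ serve to enter the cycle from a common starting point. Define $d:J\times J\to\mathbb R_+$ by $d(o,\cdot)=d(o',\cdot)=0$ and, for $j,k\in\mathbb Z_N$,
$$d(j,k)=\tau_{k-j},\qquad d(j,o)=\begin{cases}60A&j=3,\\80A&\text{otherwise,}\end{cases}\qquad d(j,o')=\begin{cases}0&j=4,\\A/\kappa&j=5,\\6A&\text{otherwise.}\end{cases}$$
Also set $\varphi_o=60A$, $\varphi_{o'}=40A$, and $\varphi_j=0$ for $j\in\mathbb Z_N$.

The coordinates are indexed by $(j,b)\in J\times\{1,2\}$. For $a\in\mathbb Z_N$, let $\ell_b(j,a)=d(j,a)$ if $b\equiv a\pmod 2$, and $\ell_b(j,a)=0$ otherwise. For $a\in\{o,o'\}$, let $\ell_1(j,a)=\ell_2(j,a)=\frac{1+\varepsilon}2d(j,a)$. For a large parameter $R$, define points $p^a$, $a\in J$, by
$$p^a_{j,b}=\exp\big(-R\,\ell_b(j,a)-\sqrt R\;\mathbf 1_{j\ne a}\big).$$
As $R\to\infty$, the point $p^a$ tends to the indicator vector of $\{(a,1),(a,2)\}$.

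Let $g$ be the indicator of the convex hull of these points, let $x^0=p^o$, and set
$$h_i(x)=\sum_{j\in J}\big[(1+\varepsilon)\,\omega(x_{j,i})+(1-\varepsilon)\,\omega(x_{j,3-i})\big],\qquad f_i(x)=\mu h_i(x)+\frac R{2\gamma}\sum_{j,b}\varphi_jx_{j,b}.$$
Then $H$ is the unweighted entropy. Up to an additive constant, each $f_i$ is a Kullback–Leibler loss with a diagonal matrix. Since $\mu\le\eta$, this instance belongs to setting (a).

### 5.2 Proof of Theorem 4

(a) Suppose that the delivered points are $y_1=p^{a_1}$ and $y_2=p^{a_2}$, where $a_i$ is $o$, $o'$, or an element of $\mathbb Z_N$ with the parity of $i$. At $p^a$, the gradient of the smooth part of (2), multiplied by $\gamma$, is
$$\xi=\nabla H(p^a)+\frac12\sum_{i=1}^2\big(\gamma\nabla f_i-\nabla h_i\big)(p^{a_i}).$$
The point $p^a$ solves (2) if and only if $\langle\xi,p^j\rangle\ge\langle\xi,p^a\rangle$ for all $j\in J$. Since $\omega'=\log$, the vector $\xi/R$ converges as $R\to\infty$, and
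$$\frac1R\langle\xi,p^j\rangle\ \longrightarrow\ \psi(j):=\theta\big(d(j,a_1)+d(j,a_2)\big)+\varphi_j-\ell_1(j,a)-\ell_2(j,a).$$
So, for large $R$, the next iterate is $p^a$ provided that $\psi(j)>\psi(a)$ for all $j\ne a$.

The following table checks this condition for the first five iterations.

| $k$ | $(a_1,a_2)$ | $a$ | $\psi(a)$ | Other values of $\psi$ |
|---|---|---|---|---|
| $1,2$ | $(o,o)$ | $o'$ | $40A$ | at least $52A$ |
| $3$ | $(o',o)$ | $3$ | $66\theta A$ | at least $\min\{40A,\ (80\theta-2)A\}$ |
| $4$ | $(o',o')$ | $4$ | $0$ | $\psi(5)=(2\theta/\kappa-1)A$, the rest at least $4A$ |
| $5$ | $(3,o')$ | $5$ | $\theta A/\kappa$ | $\psi(4)=\theta A-2$, the rest at least $A$ |

For $k\ge6$, take $\{a_1,a_2\}=\{k-2,k-3\}$ and $a=k$, modulo $N$. Then $\psi(k)=0$, while $\psi(o)$ and $\psi(o')$ are positive. For $1\le t\le N-1$,
$$\psi(k-t)=\theta(\tau_{t-2}+\tau_{t-3})-\tau_t ,$$
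and this is positive in every case:

- for $t=1,2$, it is at least $\theta A-2$;
- for $t=3$, it equals $2\theta-\kappa^3$;
- for $4\le t\le N-4$, it is at least $\kappa^{t-3}(2\theta-\kappa^3)$;
- for $t=N-3$ and $t=N-2$, we have $\tau_t=0<\tau_{t-2}$;
- for $t=N-1$, it equals $(2\theta-1)A$.

Only finitely many inequalities are involved, so a single large $R$ satisfies them all. Hence $x^k=p^{k\bmod N}$ for all $k\ge3$.

The points $p^k$, $k\in\mathbb Z_N$, are distinct. They differ only by permutations of coordinates on which the linear term vanishes, so $F$ takes the same value at all of them. As $F$ is strictly convex, none of them is the minimizer.

(b) Give both workers the kernel $H$, and replace $f_i$ by $\tilde f_i=f_i+(H-h_i)/\gamma$. The objective $F$ is unchanged. So are the iterates of (2), because $\gamma\nabla\tilde f_i-\nabla H=\gamma\nabla f_i-\nabla h_i$. Up to a linear function, $\tilde f_i$ is a combination of the terms $\omega(x_{j,b})$ whose coefficients have absolute value at most $2\mu+\varepsilon/\gamma\le\eta$. Hence $\eta H\pm\tilde f_i$ are convex. ∎

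## 6 Conclusions, perspectives

The delay tolerance of [5] rests on an exactly shared kernel and on the convexity of each local loss. Both conditions can be dropped once the pending points enter the surrogate. For convex losses, the admissible stepsize is divided by two.

Three questions remain open. With different kernels, Theorem 1 says nothing about cluster points on the boundary of $U$, a case that [5] covers for a shared kernel and convex losses. We also have no rate for different non-quadratic kernels. Finally, we do not know whether the factor $\log M$ in Theorem 3 is necessary.
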